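\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{\mathcal K}

\begin{document}

\begin{frontmatter}

\title{Fast localized bursts and their maximal speed in Hindmarsh--Rose networks with power-law coupling near the firing threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider an infinite chain of Hindmarsh--Rose neurons with diffusive coupling $K|n|^{-1-\alpha}$. The resting potential lies a small distance $\delta$ below the fold of the fast subsystem, and the adaptation rate satisfies $0<r\le\delta^4$. For every $K>0$ and $0<\alpha<2$ we prove that, for small $\delta$, the chain carries an exact localized travelling impulse. Each neuron fires at least a constant times $1/r$ spikes and returns to rest, and both tails decay with the exponent $1+\alpha$. The speed is asymptotic to a constant times $\delta^{1-2/\alpha}$, where the constant is determined by the spiking cycle and by a Schr\"odinger ground state. Asymptotically, no impulse is faster. For $\alpha\ge2$, the speeds of all impulses stay bounded as $\delta\to0$. Stability is not addressed.
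\end{abstract}

\end{frontmatter}

\section{Introduction}

Two basic questions about a model of neural tissue are whether it can transmit a localized impulse, and how fast. Mvogo, Tambue, Ben-Bolie and Kofan\'e \cite{MTBK} looked for such impulses in a chain of Hindmarsh--Rose (HR) neurons \cite{HR} whose coupling decays like $|n|^{-1-\alpha}$. For $\alpha<2$ they formally derived a complex fractional Ginzburg--Landau equation. They computed pulse-shaped solutions over short times and noted the influence of $\alpha$ on the tails. This leaves open whether the network itself has an impulse that persists for all time, and what the long range of the coupling contributes to transmission.

The rigorous theory of pulses in discrete and nonlocal media is centred on the FitzHugh--Nagumo system. Hupkes and Sandstede \cite{HS} treated nearest-neighbour coupling, and Faye and Scheel \cite{FS} exponentially localized kernels. Schouten-Straatman and Hupkes \cite{SH} reached kernels with a finite second moment, which here means $\alpha>2$, close to the continuum limit. These pulses consist of one spike. Waves in chains of bursting cells were simulated in \cite{RG}, and Franci and Sepulchre \cite{FrS} constructed travelling bursts by geometric singular perturbation in a different model with three separated scales. The work closest to our mechanism concerns scalar fractional equations. Gui and Huan \cite{GH} showed that fronts can fail to exist when the invaded state is degenerate. Coville, Gui and Zhao \cite{CGZ}, building on \cite{AC}, showed that the speeds of approximating bistable fronts then tend to infinity. That argument gives no rate, and it rests on a comparison principle which the HR system does not have.

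In this paper we construct localized travelling bursts in the discrete HR network for all $0<\alpha<2$ and all coupling strengths. We assume that the neurons rest close to their firing threshold and that adaptation is slow enough. In this regime we also find the sharp asymptotics of the largest speed of an impulse. This speed diverges at the threshold when $\alpha<2$, whereas all speeds remain bounded when $\alpha\ge2$. To our knowledge, neither the existence result nor the speed law was known. The idea is that in a fast wave nearby neurons are almost synchronous, so that each one behaves like an isolated cell under a weak input. The algebraic tail of the input from distant bursting neurons is nevertheless enough to make it fire.

The paper is arranged as follows. Section~\ref{s2} presents the model and the results. Section~\ref{s3} derives the equation of motion of the leading edge. Section~\ref{s4} constructs the impulses by a truncated fixed-point scheme. Section~\ref{s5} bounds the speed of an arbitrary impulse, and Section~\ref{s6} concludes.

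\section{The Hindmarsh--Rose model with long-range coupling}\label{s2}

For $n\in\mathbb Z$, $K>0$ and $\alpha>0$ we consider
\begin{equation}\label{model}
\left\{\begin{aligned}
\dot u_n&=v_n-u_n^3+3u_n^2-w_n+I+K\sum_{m\ne n}\frac{u_m-u_n}{|n-m|^{1+\alpha}},\\
\dot v_n&=1-5u_n^2-v_n,\\
\dot w_n&=r\,[4(u_n+8/5)-w_n].
\end{aligned}\right.
\end{equation}
The numerical constants are those of \cite{MTBK}. We give the coupling the diffusive sign, which is opposite to the one printed there. The homogeneous equilibrium $(u_*,v_*,w_*)$ is unique, and we parametrize it by
\[
u_*=-\tfrac43-\delta,\qquad I=\tfrac{169}{135}-4\delta-2\delta^2-\delta^3 .
\]
The value $u=-4/3$ is the fold at which the resting branch of the $(u,v)$ subsystem ends. Throughout the paper,
\[
\delta>0\ \text{is small},\qquad 0<r\le\delta^4 .
\]
This differs from the choice $2.92<I<3.40$, $r=0.008$ of \cite{MTBK}, for which the equilibrium lies on the saddle branch.

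An \emph{impulse of speed} $c>0$ is a solution of the form
\[
(u_n,v_n,w_n)(t)=(u_*,v_*,w_*)+U(t-n/c),\qquad U\not\equiv0,\quad U(\pm\infty)=0 .
\]
From now on $t$ denotes the argument of $U=(x,p,z)$. The profile solves
\begin{equation}\label{cell}
x'=p-B(x)+f(x)-z+k,\qquad p'=B(x)-p,\qquad z'=r(4x-z)
\end{equation}
with the input $k=Lx$, where
\begin{gather*}
Lx(t)=K\sum_{j\ne0}\frac{x(t+j/c)-x(t)}{|j|^{1+\alpha}},\qquad B(x)=B_0x-5x^2,\quad B_0=\tfrac{40}3+10\delta,\\
f(x)=-ax+N(x),\qquad a=4\delta+3\delta^2,\qquad N(x)=(2+3\delta)x^2-x^3 .
\end{gather*}
With $y=x+p$, $q=k-z$ and $g(x)=x+B(x)-f(x)$, the first two equations take the Li\'enard form
\begin{equation}\label{lien}
x'=y-g(x)+q,\qquad y'=f(x)+q .
\end{equation}
Put $\nu=43/3$. For $\delta=0$ and $q=0$ this system is
\begin{equation}\label{fast}
x'=y-(x^3-7x^2+\nu x),\qquad y'=x^2(2-x).
\end{equation}

\begin{lemma}\label{cycle}
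System \eqref{fast} has an asymptotically stable periodic orbit $\Gamma\subset\{x>0\}$ surrounding $(2,26/3)$. Every orbit starting in $(0,1]^2$ stays in $\{x>0\}$ and converges to $\Gamma$.
\end{lemma}

\begin{proof}
In the variables $X=x-2$, $Y=y-26/3$ we have $X'=Y-F(X)$, $Y'=-P'(X)$, where
\[
F=X^3-X^2-\tfrac53X,\qquad P'=X(X+2)^2,\qquad P(0)=0,\quad P(-2)=\tfrac43 .
\]
Evaluating $F$ at its critical points $(1\pm\sqrt6)/3$ gives $F\le1/2$ for $X\le0$ and $F\ge-7/4$ for $X\ge0$. The derivative of $(Y-Y_0)^2+2P$ along orbits is $2P'(Y_0-F)$. It is nonpositive on $X\le0$ for $Y_0=1/2$, and on $X\ge0$ for $Y_0=-7/4$. For $y_0\in(0,1]$ let $D$ be the union of
\begin{gather*}
\big\{-2\le X\le0,\ \ y_0-\tfrac{26}3\le Y\le\tfrac12+(\tfrac83-2P)^{1/2}\big\},\\
\big\{X\ge0,\ \ (Y+\tfrac74)^2+2P\le16\big\}.
\end{gather*}
No orbit leaves $D$ through the two curved arcs. On the left side $X'=y>0$, and on the bottom $Y'\ge0$. On the two boundary segments in $X=0$ the equation $X'=Y$ gives an inward direction, because $\frac12+\sqrt{8/3}<\frac94$ and $y_0-\frac{26}3<-\frac{23}4$. Thus $D$ is compact and forward invariant, and its orbits lie in $|X|<2$ at positive times.

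The only equilibrium in $D$ is the origin, a repelling focus. So every other orbit in $D$ converges to a periodic orbit. The return map of $\{X=0,\ 0<Y\le9/4\}$ is analytic and is not the identity, hence these periodic orbits are isolated.

We now use Zhang's theorem (\cite{Zhang}; \cite[\S3.8]{Perko}). Suppose that $F$ and $P$ are smooth on a bounded interval around $0$, that $F(0)=0$ and $XP'>0$ for $X\ne0$, and that $F'/P'$ is strictly increasing on each side of $0$. The theorem states that the corresponding strip contains at most one limit cycle, and that this cycle is stable. Here
\[
\Big(\frac{F'}{P'}\Big)'=\frac{-3X^3+10X^2+5X+10/3}{X^2(X+2)^3}>0\qquad(0<|X|<2).
\]
Every point of $(0,1]^2$ belongs to one of the sets $D$, and the lemma follows.
\end{proof}

Let $M>0$ be the time average of $x$ over $\Gamma$. For $0<\alpha<2$ put
\begin{equation}\label{cstar}
\Lambda_\alpha=\inf_{0\ne\psi\in H^1_0(0,\infty)}\frac{\int_0^\infty(\psi'^2+\psi^2)\,ds}{\int_0^\infty s^{-\alpha}\psi^2\,ds},
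\qquad
c_*=\frac6{43}\Big(\frac{KM}{2\alpha\Lambda_\alpha}\Big)^{1/\alpha}\delta^{1-2/\alpha}.
\end{equation}
Hardy's inequality gives $\Lambda_\alpha\ge1/4$. The case $\alpha=1$ is the radial hydrogen problem, with $\psi=se^{-s}$, $\Lambda_1=2$ and $c_*=3KM/(86\,\delta)$. Below, $o(1)$ refers to $\delta\to0$ and is uniform in $r\in(0,\delta^4]$.

\begin{theorem}\label{T1}
Let $0<\alpha<2$ and $K>0$. There are $\delta_0,\kappa>0$ such that, for $0<\delta\le\delta_0$ and $0<r\le\delta^4$, the network \eqref{model} has an impulse with the following properties.
\begin{enumerate}
\item[(i)] Its speed is $(1+o(1))\,c_*$.
\item[(ii)] Each potential $u_n$ rises through the level $2/3$ at least $\kappa/r$ times.
\item[(iii)] $0<\limsup|t|^{1+\alpha}|U(t)|<\infty$, both as $t\to-\infty$ and as $t\to+\infty$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{T2}
Let $K>0$ and $0<r\le\delta^4$. If $0<\alpha<2$, the supremum of the speeds of all impulses is $(1+o(1))\,c_*$. If $\alpha\ge2$, there are $\delta_0,\bar c>0$, depending only on $\alpha$ and $K$, such that for $0<\delta\le\delta_0$ no impulse has speed larger than $\bar c$.
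\end{theorem}

We shall need Lemma~\ref{cycle} in a form that tolerates small inputs.

\begin{lemma}\label{robust}
Let $\cK\subset(0,1]^2$ be compact. Consider solutions of \eqref{fast} with additive errors bounded by $\varpi$, which start in $\cK$ and are defined on an interval of any length.
\begin{enumerate}
\item[(a)] There are $\varpi_0,\sigma_1,T_0>0$ such that, if $\varpi\le\varpi_0$, then $x\ge2\sigma_1$ throughout, and $x$ rises from $2-\sigma_1$ to $2+\sigma_1$ within every subinterval of length $T_0$.
\item[(b)] The mean of $x$ over any subinterval of length $T$ tends uniformly to $M$ as $T\to\infty$ and $\varpi\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cK'$ be the union of $\cK$ and a small closed neighbourhood of $\Gamma$. The exact orbits from $\cK'$ stay in a compact subset of $\{x>0\}$ and approach $\Gamma$ uniformly. For any large fixed $T_1$, during $[0,T_1]$ they make a full turn near $\Gamma$, have mean close to $M$, and end in the interior of $\cK'$. These properties persist under small errors on $[0,T_1]$. Now iterate over consecutive intervals of length $T_1$.
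\end{proof}

\section{Equation of motion of the leading edge}\label{s3}

In this section we regard \eqref{cell} as a single neuron with a given continuous input $k$. Constants $C$ are independent of $\delta$ and $r$, and of the parameters $\eps$ and $\ell$ introduced below. The required smallness of $\delta$ may depend on every quantity fixed before it.

We begin with three elementary facts. First, there is $C_0\ge1$ such that
\begin{equation}\label{C0}
|U|+|U'|\le C_0
\end{equation}
for every impulse, and for every solution of \eqref{cell} with $|k|\le1$ that starts from $0$. Indeed, let $X$ be the maximum of $|x|$, over $\R$ in the first case and up to a given time in the second. Then $|z|\le4X$ and $|p|\le C(1+X^2)$. Where $|x|=X$ we have $xx'\ge0$ and $xk\le X$. Hence $X^3\le C(1+X^2)$, and \eqref{C0} follows.

Second, $B$ is increasing on $(-\infty,4/3]$. So for $\rho\le4/3$ the set
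\begin{equation}\label{quad}
R_\rho=\{x\le\rho,\ p\le B(\rho)\}\quad\text{is forward invariant while } f(\rho)+q<0 .
\end{equation}

Third, put $r_1=4r/a\le\delta^3$ and $\omega=z+r_1y$. Then
\begin{equation}\label{omega}
\omega'=r_1\,[N(x)+k-(1+a/4)z],\qquad \omega=z+O(\delta^3),
\end{equation}
and $N(x)\ge0$ for $x\le2$.

Near rest we use the variables $\xi=y/\nu$ and $E=y-g(x)$. The latter satisfies
\begin{equation}\label{E}
E'=-g'(x)E+f(x)+(1-g'(x))q .
\end{equation}

\begin{lemma}\label{reduce}
For every small $\sigma>0$ there is $m_0>0$ with the following property. Let $Q$ be a nondecreasing $C^1$ function on a time interval, with $\delta^2\le Q\le m_0$ and $|q|\le Q$. Suppose that $|E|\le Q$ and $\xi^2\le Q$ initially. Then, as long as $\xi\le\sigma$,
\begin{gather*}
\xi\ge-\sqrt Q,\qquad |E|+|x-\xi|\le C(\xi^2+Q),\\
|\nu\xi'-2\xi^2+4\delta\xi-q|\le C(|\xi|^3+Q^{3/2}),
\end{gather*}
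with $C$ independent of $\sigma$.
\end{lemma}

\begin{proof}
We have $|x|\le|g(x)|\le\nu|\xi|+|E|$. So while $|\xi|\le\sigma$ and $E$ is small, $g'(x)\ge10$ and $|f(x)|\le C(\xi^2+E^2+Q)$. By \eqref{E} and \eqref{lien}, for some $C_1\ge2$,
\[
|E|'\le-9|E|+C_1(\xi^2+Q),\qquad|(\xi^2)'|\le C\sigma(\xi^2+E^2+Q).
\]
For small $\sigma$ and $m_0$, the inequality $|E|\le C_1(\xi^2+Q)$ is therefore preserved. From $g(x)=\nu\xi-E$ we get $x=\xi+O(\xi^2+Q)$. Substitution in $\nu\xi'=f(x)+q$ gives the last estimate. That estimate shows that $\xi'>0$ when $\xi=-\sqrt Q$, which proves the lower bound and closes the argument.
\end{proof}

We fix $\sigma$ and $m_0$ so small that, in this lemma, $C|\xi|^3\le\xi^2/2$ and $x\le2\sigma<M$, and that $\xi=\sigma$ implies
\[
(x,y)\in\cK:=[\sigma/2,2\sigma]\times\{\nu\sigma\}\subset(0,1]^2 .
\]
Lemma~\ref{robust} will always be used with this set $\cK$.

\begin{lemma}\label{relax}
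Let $m\ge\delta^2$ be small. Suppose that \eqref{C0} holds, and that $x\le\sqrt m$ and $|q|\le m$ on $[t_1-2/m,t_2]$. Then $|x|+|p|\le C\sqrt m$ and $|E|+|U'|\le Cm$ on $[t_1,t_2]$.
\end{lemma}

\begin{proof}
Here $y'\ge2x^2-Cm$ and $(p^2)'\le Cx^2-p^2$. So the integral of $x^2+p^2$ over $[t_1-2/m,t_1-1/m]$ is at most $C$, and $x^2+p^2\le Cm$ at some time in that interval. Let $\rho$ be a large multiple of $\sqrt m$. Since $f(-\rho)+q>0$, the inequalities $x\ge-\rho$ and $p\ge B(-\rho)$ hold from that time on, as in \eqref{quad}. This bounds $x$, and then $p$. Equation \eqref{E} gives $|E|\le Cm+Ce^{-10/m}$ on $[t_1,t_2]$. Finally $x'=E+q$, $y'=f(x)+q$ and $z'=O(r)$.
\end{proof}

From here through Section~\ref{s4}, let $0<\alpha<2$. Ahead of a burst the input will decay like $|t|^{-\alpha}$. With $\xi=\delta A$ and $\tau\approx\delta|t|$, Lemma~\ref{reduce} then leads to the equation of motion
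\begin{equation}\label{ric}
-\nu A'=2A^2-4A+\lambda\tau^{-\alpha},\qquad\tau>0 .
\end{equation}
Linearizing a Riccati equation at a fold is a classical device; see \cite{EK} for its use in bursting. Put $\lambda_*=2(\nu/2)^\alpha\Lambda_\alpha$.

\begin{lemma}\label{riccati}
For $\lambda>0$, exactly one solution $A_\lambda$ of \eqref{ric} tends to $0$ as $\tau\to\infty$. If $\lambda>\lambda_*$, it tends to $+\infty$ as $\tau$ decreases to some positive value. If $\lambda<\lambda_*$, it is positive and decreasing on $(0,\infty)$, $\tau A_\lambda\to0$ as $\tau\to0$, and $|A_\lambda^{(i)}|\le C(1+\tau^{-1-i})$ for $i=0,1,2$.
\end{lemma}

\begin{proof}
The substitution $s=2\tau/\nu$, $A=1+\psi_s/\psi$ gives
\[
-\psi_{ss}+\psi=\Lambda s^{-\alpha}\psi,\qquad\Lambda=\Lambda_\alpha\lambda/\lambda_* .
\]
The condition $A\to0$ selects the solution $\psi$ that decays at infinity, which is unique up to a factor. If $\psi$ has no zero in $(0,\infty)$, then
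\[
\int(\phi_s^2+\phi^2-\Lambda s^{-\alpha}\phi^2)=\int\psi^2(\phi/\psi)_s^2\ge0
\]
for all test functions $\phi$, so $\Lambda\le\Lambda_\alpha$. Thus for $\lambda>\lambda_*$ there is a largest zero, at which $A_\lambda\to+\infty$.

Let $\lambda<\lambda_*$. Since $s^{1-\alpha}$ is integrable at $0$, the limit $\psi(0)$ exists, $s\psi_s\to0$, and $\psi_s$ is bounded if $\psi(0)=0$. If $\psi(s_0)=0$ for some $s_0\ge0$, then $\psi\mathbf 1_{s>s_0}$ has quotient $\Lambda<\Lambda_\alpha$ in \eqref{cstar}, which is impossible. So $A_\lambda$ is global and $\tau A_\lambda\to0$. The derivative $Z=A_\lambda'$ satisfies $\nu Z'=4(1-A_\lambda)Z+\alpha\lambda\tau^{-1-\alpha}$. If $Z\ge0$ somewhere, then $Z$ is positive afterwards and eventually increasing, contrary to $A_\lambda\to0$. The bounds on the derivatives follow from the two equations.
\end{proof}

Fix $\beta\in(\alpha,2)$ and set
\[
\tau=\delta(1+|t|),\qquad b(t)=\delta^2(1+\tau^{-\beta}),\qquad\mu(t)=\delta+\frac1{1+|t|}.
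\]
Note that $b\le2\mu^2$ and $b\le2\delta^{2-\beta}$.

\begin{proposition}\label{edge}
Given $\vartheta\in(0,\lambda_*/2)$, there is $\eps\in(0,1/100]$ such that the following holds for small $\delta$. Let $|\lambda-\lambda_*|\le\vartheta$ and $\ell\ge\delta^{-2}$. Let $U$ solve \eqref{cell} on $[-\ell,0]$ with
\[
U(-\ell)=0,\qquad|k-\lambda\delta^2\tau^{-\alpha}|\le\eps b .
\]
\begin{enumerate}
\item[(a)] There is $T(\eps)$ such that $x\le\delta$ where $\tau\ge T(\eps)$.
\item[(b)] If $\max\xi\le\sigma$, then $\xi<\sigma$ for $t<0$, and $x\le2\sigma$, $|x|\le C\mu$, $|U'|\le C\mu^2$, $|z|\le\delta^2$. If $\max\xi=\sigma$, then $(x,y)(0)\in\cK$.
\item[(c)] If $\lambda=\lambda_*+\vartheta$, then $\max\xi>\sigma$. If $\lambda=\lambda_*-\vartheta$, then $\max\xi<\sigma$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) For $\eps\le\eps'\le1/100$ there is $T(\eps')$, independent of $\eps$, such that $|k|\le2\eps'\delta^2$ for $\tau\ge T(\eps')$. We claim that at those times
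\begin{equation}\label{box}
|\omega|\le3\eps'\delta^2,\qquad|\xi|\le2\eps'\delta,\qquad|E|\le8\eps'\delta^2 .
\end{equation}
In this box $x=\xi+O(\eps'\delta^2)$ and $z=\omega+O(\eps'\delta^4)$. In units of $\eps'\delta^2$ we thus have $|N|\le0.1$, $|q|\le5.1$ and $|f|\le8.2$. Now use \eqref{omega}, the equation $\nu\xi'=-ax+N+q$, and \eqref{E}. On the respective faces the restoring terms have sizes close to $3$, $8$ and $8\nu$. The other terms are at most $2.1$, $5.2$ and $8.2+5.1\nu$. So the box is invariant, which proves (a).

(b) In the remaining time $z$ changes by at most $CT(\eps)\delta^3$. Hence $|z|\le5\eps\delta^2$ on $[-\ell,0]$. Lemma~\ref{reduce} applies with $Q=Cb$. As long as $\xi\le\sigma$, it gives $\xi\ge-C\mu$ and
\begin{equation}\label{approx}
|\nu\xi'-2\xi^2+4\delta\xi-\lambda\delta^2\tau^{-\alpha}|\le7\eps b+C|\xi|^3 .
\end{equation}
Assume $\max\xi\le\sigma$. Since $\xi'>0$ where $\xi=\sigma$, this value can be taken only at $t=0$. If $C_2$ is large, $\xi\ge C_2\mu$ implies $\xi'\ge\xi^2/\nu>C_2\mu'$. The inequality $\xi\ge C_2\mu$ would therefore persist up to $t=0$, where $C_2\mu>\sigma$. So $|\xi|\le C\mu$, and Lemma~\ref{reduce} gives the rest of (b).

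(c) If no $\eps$ works, there are counterexamples with one fixed $\lambda$, with $\eps\to0$, and with $\delta\to0$ as fast as we please. Regard $A=\xi/\delta$ as a function of $\tau$. By \eqref{approx} it solves \eqref{ric} up to an error $O(\eps(1+\tau^{-\beta})+\delta|A|^3)$. By \eqref{box}, each of its subsequential limits tends to $0$ at infinity. Continuous dependence shows that $A\to A_\lambda$ locally uniformly on the interval of existence of $A_\lambda$.

For $\lambda=\lambda_*+\vartheta$, the blow-up of $A_\lambda$ contradicts the bound $A\le C(1+1/\tau)$ obtained in (b).

For $\lambda=\lambda_*-\vartheta$, put $\bar\xi=\sigma/(2+2|t|)$ and fix a small $\theta$ with $\theta A_\lambda(\theta)<\sigma/4$. Eventually $\xi=O(\delta)$ for $\tau\ge\theta$, and $\xi<\bar\xi$ at $\tau=\theta$. At a first later contact of $\xi$ with $\bar\xi$, \eqref{approx} would give
\[
\nu\xi'\le3\bar\xi^2+Cb\le\frac{\sigma^2+C\theta^{2-\beta}}{(1+|t|)^2}<\nu\bar\xi' ,
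\]
which is impossible. So $\max\xi<\sigma$, again a contradiction.
\end{proof}

\section{The truncated fixed-point scheme and the localized impulses}\label{s4}

The end of a long burst can depend very sensitively on the input. We therefore use a topological fixed-point argument, in which the input is confined to a band. Afterwards we show that the confinement is never active.

Fix $\vartheta$ and $\eps$ as in Proposition~\ref{edge}. For $\lambda\in J=[\lambda_*-\vartheta,\lambda_*+\vartheta]$ define the speed $c=c(\lambda)$ by
\begin{equation}\label{eta}
\eta:=Kc^{-\alpha}=\frac{\alpha\lambda}M\,\delta^{2-\alpha}.
\end{equation}
Then $c(\lambda)=(\lambda_*/\lambda)^{1/\alpha}c_*$. For $t\in\R$ the edges of the band are
\[
k_\pm(t,U)=\lambda\delta^2\tau^{-\alpha}\pm(\eps b+\chi),\qquad
\chi=\min\big\{\delta^{2-\beta},\ t_+,\ \tfrac12z_++(x-\sigma_1)_+\big\}.
\]
Here $t_+=\max(t,0)$, and likewise for the other terms in $\chi$. Write $[h]$ for the point of $[k_-,k_+]$ nearest to $h$. Note that $|k_\pm|\le C\delta^{2-\beta}$.

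Let $\mathcal X$ be the set of functions on $\R$ whose supremum norm and Lipschitz constant are at most $C_0$. It is convex, and compact for locally uniform convergence. Fix $\ell\ge\delta^{-2}$. Given $(\tilde x,\lambda)\in\mathcal X\times J$, solve \eqref{cell} on $[-\ell,\infty)$ with $U(-\ell)=0$ and $k=[L\tilde x]$, and put $U=0$ for $t<-\ell$. Let $\lambda'$ be the point of $J$ nearest to $\lambda+\sigma-\max_{t\le0}\xi$.

By \eqref{C0}, the map $(\tilde x,\lambda)\mapsto(x,\lambda')$ sends $\mathcal X\times J$ into itself. It is continuous, because the kernel is summable and $[h]$ is Lipschitz in $(h,U)$. The Schauder--Tychonoff theorem gives a fixed point. By Proposition~\ref{edge}(c) its $\lambda$ is not an endpoint of $J$, and hence $\max_{t\le0}\xi=\sigma$.

Let $\ell\to\infty$ along a subsequence. We obtain $\lambda\in J$ and a solution $U$ of \eqref{cell} on $\R$ with
\[
k=[Lx],\qquad(x,y)(0)\in\cK .
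\]
It satisfies \eqref{C0} and $p\le\max B$. For $t\le0$ it satisfies the estimates of Proposition~\ref{edge}(a),(b).

\subsection{The burst and its termination}

\begin{lemma}\label{burst}
There are constants $\kappa_0,z_0>0$ and times $t_0=\kappa_0/r\le t_2\le C/r$ such that
\begin{enumerate}
\item[(a)] on $[0,t_0]$ the conclusions of Lemma~\ref{robust}(a) hold, and $z\ge7\sigma_1rt-\delta^2$;
\item[(b)] $z\ge z_0$ on $[t_0,t_2]$;
\item[(c)] $x\le\delta$, $z\ge-\delta^2$ and $|k|\le2\eps\delta^2+z_+/2$ on $[t_2,\infty)$.
\end{enumerate}
Moreover $x(\cdot/\delta)\to M$ weakly-$*$ in $L^\infty(0,\infty)$ as $\delta\to0$.
\end{lemma}

\begin{proof}
For $t\ge0$ we have $|z|\le\delta^2+Crt$ and $k=o(1)$. Lemma~\ref{robust}(b), applied on $[0,T/\delta]$ for each fixed $T$, gives the last assertion. Choose $\kappa_0$ so that $|z|\le\min(\varpi_0/2,\sigma_1)$ on $[0,t_0]$. There Lemma~\ref{robust}(a) applies and $z'\ge7\sigma_1r$. This proves (a), and $z(t_0)\ge3z_0$ with $z_0=2\sigma_1\kappa_0$.

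Put $\sigma_2=\min(\sigma_1,z_0/100)$. As long as $x\ge\sigma_2$,
\[
(z-ry)'=r\,(4x-f(x)-k)\ge r(2x-|k|)\ge r\sigma_2 .
\]
Since $z-ry$ is bounded, there is a first time $t_1\in(t_0,C/r]$ with $x=\sigma_2$, and $z\ge2z_0$ on $[t_0,t_1]$. Let $\zeta=z(t_1)$. From $x'(t_1)\le0$ we get $p(t_1)\le\zeta+14\sigma_2+o(1)\le5\zeta/4$. Also $p(t_1)\le\max B=80/9+O(\delta)$.

Consider the planar system for $(x,p)$ with $\delta=0$, $k=0$ and $z\equiv\zeta$. Take data in the compact set
\[
x=\sigma_2,\qquad-C_0\le p\le\min(5\zeta/4,\,80/9),\qquad2z_0\le\zeta\le C_0 .
\]
Let $\rho=\min(\zeta/5,4/3)$. Then $B(\rho)\ge\min(4\zeta/3,80/9)$, and $f(x)\le x<\zeta$ on $[0,\rho]$. By \eqref{quad} the orbit stays in $R_\rho$, and it is bounded by the argument for \eqref{C0}. The only equilibrium in $R_\rho$ is a sink with $x<0$ and $p<0$. The divergence $-g'(x)$ is negative for $x\le4/3$. By the theorems of Bendixson and Poincar\'e--Bendixson, the orbit converges to the sink. Compactness and continuous dependence now give a time $t_2\in[t_1,t_1+C]$ at which the true solution has $x<0$ and $p<0$. As $z'=O(r)$, (b) follows.

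For $t\ge t_2$ we have $\tau\ge\kappa_0\delta^{-3}$. So $|k|\le2\eps\delta^2+z_+/2$ whenever $x\le\sigma_1$. We claim that the set $\{(x,p)\in R_\delta,\ \omega\ge-3\eps\delta^2\}$ is invariant. In it $z\ge-4\eps\delta^2$, so $q\le6\eps\delta^2$. Since $f(\delta)=-2\delta^2-\delta^3$, \eqref{quad} applies. Where $\omega=-3\eps\delta^2$ we have $z<-2\eps\delta^2\le k$ and $N\ge0$, so $\omega'>0$ by \eqref{omega}. This proves the claim and (c).
\end{proof}

\subsection{Reconstruction of a solution of the network}

For $S>0$ write $L=L_{\le S}+L_{>S}$, according to whether $|j|\le cS$ or $|j|>cS$. With suprema taken over $[t-S,t+S]$,
\begin{equation}\label{Lest}
\begin{gathered}
|L_{>S}\phi(t)|\le C\eta S^{-\alpha}\|\phi\|_\infty,\qquad|L_{\le S}\phi(t)|\le C\sup|\phi|,\\
|L_{\le S}\phi(t)|\le C\eta S^{1-\alpha/2}\sup(|\phi'|+|\phi''|).
\end{gathered}
\end{equation}
For the last bound, pair $j$ with $-j$ and use $\min(s,s^2)\le s^{1+\alpha/2}$ with $s=j/c$. For $x\in\mathcal X$ and $c,S\ge1$, comparison with a Riemann sum gives
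\begin{equation}\label{riem}
L_{>S}x(t)=\eta\int_{|s|>S}\frac{x(t+s)-x(t)}{|s|^{1+\alpha}}\,ds+O(\eta S^{-\alpha}/c).
\end{equation}

\begin{proposition}\label{free}
For small $\delta$, $k=Lx$ on $\R$.
\end{proposition}

\begin{proof}
Put $h=Lx$. We show that $k_-<h<k_+$. Along the solution, almost everywhere,
\[
h'=Lx',\qquad|k'|\le|h'|+|k_+'|+|k_-'|,\qquad x''=y'-g'(x)x'-z'+k' .
\]
Hence $|x''|\le C$, and \eqref{Lest} with $S=1$ gives $|h|\le C\delta^{2-\alpha}$.

There is also a local version of this bound. Suppose that $|U'|+|k_\pm'|\le Cm$ on $[t-2S,t+2S]$ and that $\eta S^{-\alpha}\le Cm$. The first two bounds in \eqref{Lest} give $|h'|\le Cm$, and so $|x''|\le Cm$, on $[t-S,t+S]$. Therefore
\begin{equation}\label{local}
|L_{\le S}x(t)|\le C\eta\,m\,S^{1-\alpha/2}.
\end{equation}

\emph{Case 1: $|t|\le1$, or $\chi=\delta^{2-\beta}$.} The half-width of the band is at least $\eps\delta^{2-\beta}/4$. Its centre and $h$ are $O(\delta^{2-\alpha})$, which is smaller.

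\emph{Case 2: $t>1$ and $\chi<\delta^{2-\beta}$.} Lemma~\ref{burst} and $z'=O(\delta^4)$ force $t\ge t_2+\delta^{-3}$ and $\chi=z_+/2$. Put $m=\delta^2+z_+(t)=o(1)$. On $[t-3\delta^{-2},t+\delta^{-2}]$ the variable $z$ changes by $O(\delta^2)$, so $|q|\le Cm$ there. Lemma~\ref{relax} gives $|U'|\le Cm$ within distance $\delta^{-2}$ of $t$. Also $|k_\pm'|\le C\delta^2$ there. Taking $S=\delta^{-3/2}$ in \eqref{local} and \eqref{Lest}, we find
\[
|h(t)|\le C\delta^{(2-\alpha)/4}m+C\delta^{2+\alpha/2}=o(m).
\]
The centre of the band is $o(\delta^2)$ and its half-width is at least $\eps m$.

\emph{Case 3: $t<-1$.} Let $\mu=\mu(t)$ and $S=1/(4\mu)$. The interval $[t-2S,t+2S]$ lies in $(-\infty,0]$, and on it $\mu(\cdot)$ is comparable to $\mu$. By Proposition~\ref{edge}(b), \eqref{local} holds with $m=\mu^2$. Thus
\[
|L_{\le S}x(t)|\le C\eta\mu^{1+\alpha/2},\qquad|h(t)|\le C\eta\mu^\alpha\le C\delta^2(1+\tau^{-\alpha}).
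\]
Since $\beta>\alpha$, there is $\theta=\theta(\eps)>0$ such that $h$ lies inside the band whenever $\tau\le\theta$.

For $\tau\ge\theta$, $\mu$ and $1/S$ are comparable to $\delta$. Then $L_{\le S}x(t)$, the error in \eqref{riem}, and the term with $x(t)$ in \eqref{riem} are all $o(\delta^2)$. So is the contribution of $t+s\le0$, because $|x|\le C\delta^{1/2}$ on $(-\infty,-\delta^{-1/2}]$ and $\delta^{-1/2}=o(S)$. We are left with
\[
h(t)=\eta\delta^\alpha\int_0^\infty\frac{x(s/\delta)\,ds}{(\delta|t|+s)^{1+\alpha}}+o(\delta^2).
\]
The kernels with $\delta|t|\ge\theta/2$ form a precompact subset of $L^1(0,\infty)$. By Lemma~\ref{burst} and \eqref{eta}, uniformly for $\tau\ge\theta$,
\[
h(t)=\eta\delta^\alpha\frac M\alpha\,\tau^{-\alpha}+o(\delta^2)=\lambda\delta^2\tau^{-\alpha}+o(\delta^2).
\]
The half-width of the band is at least $\eps\delta^2$, so the proof is complete.
\end{proof}

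\subsection{Localization and algebraic tails}

The next lemma holds for all $\alpha>0$ and $c>0$. In its proof the constants may depend on $\delta$, $r$, $c$ and $U$.

\begin{lemma}\label{decay}
Let $U$ be a bounded solution of \eqref{cell} on $\R$ with $k=Lx$. If $x\le\delta$ for $|t|\ge T$, then $U=O(|t|^{-1-\alpha})$. If $x\le\delta$ everywhere, then $U\equiv0$.
\end{lemma}

\begin{proof}
For $V=x^2/2+p^2/(2B_0)+z^2/(8r)$, a computation gives
\[
V'=xf(x)+\frac{25x^4}{4B_0}-\frac{(p-B_0x+\frac52x^2)^2}{B_0}-\frac{z^2}4+xLx .
\]
For $x\le\delta$ the first two terms add up to at most $-2\delta x^2$. Moreover $xL_{\le S}x\le\frac12L_{\le S}(x^2)$. So for some $\gamma_0>0$ and all $S\ge1$,
\[
V'+\gamma_0|U|^2\le\tfrac12L_{\le S}(x^2)+C(L_{>S}x)^2+C\mathbf 1_{[-T,T]} .
\]
Multiply by $\phi(t)=e^{-|t-s|/R}$ and integrate. For $R\ge S$ we have $|\phi'|+|L_{\le S}\phi|\le C(S/R)\phi$. So the terms $V'$ and $L_{\le S}(x^2)$ are absorbed when $R/S$ is large. Let $n(s)=(\int\phi|U|^2)^{1/2}$, a bounded function. Minkowski's inequality gives
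\[
n(s)\le C\sum_{|j|>cS}\frac{n(s+j/c)+n(s)}{|j|^{1+\alpha}}+Ce^{-|s|/(2R)},
\]
with $C$ independent of $S$ and $R$. The weight $\Phi(s)=(1+|s|/S)^{-1-\alpha}$ satisfies
\[
\sum_{|j|>cS}|j|^{-1-\alpha}\Phi(s+j/c)\le CS^{-\alpha}\Phi(s).
\]
Indeed, $\Phi(s+j/c)\le C\Phi(s)$ if $|s|\le S$ or $|s+j/c|\ge|s|/2$. The other terms have $|j|\ge c|s|/2$ and add up to at most $CS|s|^{-1-\alpha}$.

Fix $S$ large, and then $R$. For $\iota>0$, the finite number $\Sigma=\sup n/(\Phi+\iota)$ satisfies $\Sigma\le\Sigma/2+C'$, with $C'$ independent of $\iota$. Hence $n\le2C'\Phi$. If $x\le\delta$ everywhere, the source term is absent, so $C'=0$ and $U\equiv0$. In general, the $L^2(s-1,s+1)$ norms of $U$, of $Lx$, and hence of $U'$, are $O(|s|^{-1-\alpha})$. This gives the pointwise bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
By Proposition~\ref{free}, $U$ solves the profile equation. By Proposition~\ref{edge}(a) and Lemmas~\ref{burst}(c) and \ref{decay}, it is an impulse and $U=O(|t|^{-1-\alpha})$. Its speed is $c(\lambda)$ with $|\lambda-\lambda_*|\le\vartheta$. Since $\vartheta$ is arbitrary, letting it tend to $0$ slowly with $\delta$ gives (i). The level $u=2/3$ is $x=2+\delta$, so Lemma~\ref{burst}(a) gives (ii).

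It remains to prove the lower bound in (iii). We first show that $\int_\R x>0$. Since $\int Lx=0$, integration of \eqref{omega} and of the equation for $z$ gives $(4+a)\int x=\int N(x)$. Outside $[0,t_2]$ we have $x\le2$, so $N\ge0$. By Lemma~\ref{burst}, for small $\delta$,
\[
\int_0^{t_2}N=\int_0^{t_2}(y'+z-k+ax)\ge\frac{3\sigma_1\kappa_0^2-o(1)}r>0 .
\]

Now keep $\delta$ and $r$ fixed, and suppose that $U=o(|t|^{-1-\alpha})$ at one end. The equation for $y$ shows that $\int_t^{t+1/c}Lx=o(|t|^{-1-\alpha})$ at that end. On the other hand,
\[
\int_t^{t+1/c}Lx=K\sum_{j\ne0}\frac{I_j-I_0}{|j|^{1+\alpha}},\qquad I_j=\int_{t+j/c}^{t+(j+1)/c}x .
\]
The terms with $I_0$, and those with $|j|\le c|t|/2$, contribute $o(|t|^{-1-\alpha})$. By dominated convergence, $|t|^{1+\alpha}$ times the remaining sum tends to $Kc^{-1-\alpha}\int x>0$. This is a contradiction.
\end{proof}

\section{The maximal speed}\label{s5}

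We prove Theorem~\ref{T2} by a sliding argument in the spirit of \cite{BN}. It uses monotonicity only ahead of the first spike.

Suppose that the theorem fails. In view of Theorem~\ref{T1}, there is then a sequence of impulses with $\delta\to0$ and $r\le\delta^4$ of one of two kinds. Either $\alpha\ge2$ and $c\to\infty$, or $\alpha<2$ and
\begin{equation}\label{toofast}
\eta=Kc^{-\alpha}\le\frac{\alpha\lambda}M\,\delta^{2-\alpha}\qquad\text{for a fixed }\lambda\in(0,\lambda_*).
\end{equation}
Limits below are taken along this sequence.

\medskip\noindent
\emph{Step 1. If $x\le2$ on $(-\infty,t]$, then $z(t)\ge-o(\delta^2)$, uniformly in $t$.} Put
\[
\hat x(t)=r_1\int_0^\infty e^{-r_1(1+a/4)s}\,x(t-s)\,ds .
\]
Solving \eqref{omega} for $\omega$ and using $N\ge0$ gives $z(t)\ge L\hat x(t)-C\delta^3$. Here $|\hat x|\le C$ and $|\hat x'|+|\hat x''|\le C\delta^3$. For $\alpha<2$, \eqref{Lest} with $S=\delta^{-3/2}$ gives $L\hat x=o(\delta^2)$. For $\alpha\ge2$ we have $|L\hat x|\le C\delta^3\sum_{j\ne0}|j|^{-\alpha}/c=o(\delta^2)$.

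\medskip\noindent
\emph{Step 2. The barrier.} For $\alpha\ge2$ let $A\equiv0$ and $\gamma=1/10$. For $\alpha<2$ fix $\lambda'\in(\lambda,\lambda_*)$, and let $A=A_{\lambda'}$ and $\bar A=A+\gamma(1+1/\tau)$ with $0<\gamma\le1/10$. Then
\begin{align*}
G(\tau)&:=-\nu\bar A'-2\bar A^2+4\bar A-\lambda\tau^{-\alpha}\\
&=(\lambda'-\lambda)\tau^{-\alpha}+\frac{\nu\gamma}{\tau^2}+\gamma\Big(1+\frac1\tau\Big)\Big(4-4A-2\gamma\Big(1+\frac1\tau\Big)\Big).
\end{align*}
We have $G\ge\gamma$ where $\tau\le1$ and $\tau A\le1$, and also where $\tau\ge1$ and $A\le1/2$. By Lemma~\ref{riccati} this covers everything outside a compact subinterval of $(0,\infty)$ that is independent of $\gamma$. On that interval the first term dominates for small $\gamma$. We fix $\gamma$ so that $\inf G>0$.

Choose a smooth increasing function $\phi$ on $(-\infty,0)$ with $\phi=\gamma/|t|$ for $t\le-2$, and so steep on $[-2,-1]$ that
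\[
\phi'\ge10\phi^2\ \text{ where }\phi\le1,\qquad\phi'>C_0\ \text{ where }1\le\phi\le C_0,\qquad\phi(-1)>C_0 .
\]
Define
\[
\bar x(t)=\delta A(\delta|t|)+\gamma\delta+\phi(t),\qquad t\le-\tfrac12 .
\]
This function is increasing, $\bar x=\phi+o(1)$ uniformly, and $|\bar x''|\le C\mu^3$.

\medskip\noindent
\emph{Step 3. Sliding.} Since $x(-\infty)=0$, the translate $x(\cdot+s)$ lies below $\bar x$ on $(-\infty,-1/2]$ when $s$ is very negative. This fails for large $s$, because $\sup x>\delta$ by Lemma~\ref{decay}, while $\bar x(-\infty)=\gamma\delta$. Replace $U$ by the first translate that touches. Then
\[
x\le\bar x\ \text{ on }(-\infty,-\tfrac12],\qquad x(t_*)=\bar x(t_*),\qquad x'(t_*)=\bar x'(t_*)
\]
for some $t_*<-1$. By \eqref{C0} we have $\phi(t_*)<1$. So $\bar x\le4/3$ on $(-\infty,t_*]$, a range in which $B$ is increasing and Step~1 applies. Since $p(t_*)=\int_0^\infty e^{-s}B(x(t_*-s))\,ds$, the equation for $x$ gives, at $t_*$,
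\begin{equation}\label{touch}
\bar x'+D\le f(\bar x)+Lx+o(\delta^2),
\end{equation}
where
\[
D=\int_0^\infty e^{-s}\big[B(\bar x(t_*))-B(\bar x(t_*-s))\big]\,ds\ge0 .
\]

Let $\mu=\mu(t_*)$ and $S=1/(4\mu)\le|t_*|/2$. At $t_*$,
\[
L_{\le S}x\le L_{\le S}\bar x\le C\mu^3c^{-2}\sum_{1\le j\le cS}j^{1-\alpha}.
\]
This is at most $C\eta\mu^{1+\alpha}$ for $\alpha<2$, and at most $C\mu^2/c$ for $\alpha\ge2$. In both cases $|L_{>S}x|\le C(\mu/c)^\alpha$. We shall also use
\[
f(\bar x)\le-4\delta\bar x+3\bar x^2,\qquad\phi(t_*)\ge\gamma/(1+|t_*|).
\]

\medskip\noindent
\emph{Step 4. The case $\alpha\ge2$.} Here $Lx(t_*)\le o(\mu^2)$ and $f(\bar x)\le-3\gamma\delta^2+6\phi^2$. So \eqref{touch} gives $4\phi^2+3\gamma\delta^2\le o(\mu^2)$. The left side is at least $\gamma^2\mu^2$, a contradiction.

\medskip\noindent
\emph{Step 5. The case $\alpha<2$.} Put $\tau_*=\delta|t_*|$. Suppose first that $\tau_*\to0$ along a subsequence. Since $\tau A\to0$, at $t_*$ we have $\delta=o(\phi)$, $\bar x=(1+o(1))\phi$ and $Lx\le C\delta^{2-\alpha}\mu^\alpha=o(\phi^2)$. Then \eqref{touch} gives $10\phi^2\le(3+o(1))\phi^2$, which is false.

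So $\tau_*$ is bounded away from $0$. On $(-\infty,t_*]$ we then have $\bar x=\delta\bar A(\delta|t|)$, and $\bar x^{(i)}=O(\delta^{1+i})$ for $i\le2$. Hence $D=(\nu-1)\bar x'+o(\delta^2)$.

We claim that every weak-$*$ limit of $x(\cdot/\delta)$ on $(0,\infty)$ is at most $M$. For $t\le-1/\delta$ we have $x\le C\delta$, so $z\le C\delta$, and Step~1 bounds $z$ from below. Differentiating \eqref{cell} gives $|x''|\le C$, so $|Lx|\le C\eta$ by \eqref{Lest}. As $z'=O(r)$, it follows that
\[
|q|\le m:=C(\delta+\eta)=o(1)\qquad\text{on }(-\infty,T/\delta]
\]
for each fixed $T$. Lemma~\ref{relax} gives $|E|+\xi^2\le Cm$ at $t=-1/\delta$. From that time on, Lemma~\ref{reduce} applies with $Q=Cm$. Thus $x\le2\sigma<M$ until $\xi$ reaches $\sigma$. If it does, then $(x,y)\in\cK$ at that moment, and Lemma~\ref{robust}(b) applies afterwards. This proves the claim.

Now use \eqref{riem} as in Case~3 of Proposition~\ref{free}. The term with $x(t_*)>0$ has a favourable sign, and $x\le\bar x=o(1)$ on $(-\infty,-\delta^{-1/2}]$. With Step~3, the claim and \eqref{toofast}, we obtain
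\[
Lx(t_*)\le\eta\delta^\alpha\frac M\alpha\,\tau_*^{-\alpha}+o(\delta^2)\le\lambda\delta^2\tau_*^{-\alpha}+o(\delta^2).
\]
Dividing \eqref{touch} by $\delta^2$ gives $G(\tau_*)\le o(1)$, which contradicts $\inf G>0$. Theorem~\ref{T2} is proved. \qed

\section{Conclusion}\label{s6}

For neurons that rest close to threshold and have adaptation rate $r\le\delta^4$, we have shown that the discrete HR network carries exact localized bursts for every $0<\alpha<2$ and every coupling strength. Their tails decay with the exponent of the coupling, which gives a precise form to the influence of $\alpha$ on the tails noted in \cite{MTBK}. Long-range coupling also controls the speed. The maximal speed is asymptotic to $c_*$ and diverges at the threshold, whereas speeds stay bounded for $\alpha\ge2$. The range in which the network has a fractional continuum description is therefore also the range in which, in this regime, it transmits arbitrarily fast impulses.

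We have not proved that these impulses are unique or stable, or that they emerge from localized initial data. The particular values of $I$ and $r$ used in \cite{MTBK} lie outside our regime.

\end{document}
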